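# Solvable quantum spin glasses without random energies, and the optimal accuracy of their few-body versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of the Sherrington-Kirkpatrick (SK) model in a transverse random energy field is the larger of two classical free energies. We show that this field, an $N$-body operator with $2^N$ random parameters, is not needed. Any two extensive classical Hamiltonians whose energy densities concentrate exponentially at zero obey the same formula, once the second is written in random parities of the transverse spins. For bounded-degree and Gaussian $k$-spin models with nontrivial free energies, at fixed positive temperature, parities of at most $p$ spins leave an error $O(1/p)$, and the first-order transition survives at large fixed $p$. For the SK model this rate is optimal among parities chosen independently of the couplings. More generally, every extensive $p$-body term that is diagonal in the transverse basis and independent of the SK couplings leaves an error of order at least $1/p^2$ where it dominates. An explicit example attains this bound.

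---

***Introduction.***— The free energy of the SK model [1] is given by the Parisi formula [2]. A uniform transverse field turns this formula into a much harder variational problem [3], and few quantum spin glasses have a transparent phase diagram.

The best-known exceptions are built from the random energy model (REM) [4]. In a uniform transverse field, its free energy is the maximum of those of the REM and of the paramagnet. This was predicted by Goldschmidt [5] and proved by Manai and Warzel [6]. Farhi *et al.* [7] proved an analogous formula for the ground-state energy when the Hamming weight is scrambled by a random permutation of all $2^N$ configurations. Shiraishi [8] used the REM itself as the transverse term and obtained the maximum formula for the SK model and other classical systems. His model has a transition between phases with one-step and full replica symmetry breaking (1RSB and fullRSB).

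All these constructions contain an $N$-body term with exponentially many random parameters. Less is known for few-body terms. The $p$-spin glass in a uniform transverse field approaches the maximum formula as $p\to\infty$ [9], with corrections of order $1/p$ predicted by nonrigorous methods [10]. First-order transitions have also been found for sparse parity checks by the cavity method and numerics [11].

In this Letter, we determine how far the construction of Ref. [8] can be simplified. We first replace the REM by a general classical model, so that the phases on both sides of the transition can be prescribed. We then make the transverse term few-body. Finally, we prove sharp lower bounds on the resulting error for the SK model.

***Solvable model from two classical systems.***— We label configurations of $N$ spins by $\mathbb F_2^N$, the bit $\alpha_i$ standing for the spin value $(-1)^{\alpha_i}$. The eigenbases of the Pauli operators $S_i^z$ and $S_i^x$ are denoted by $|\alpha\rangle$ and $|\xi^x\rangle$, with $\langle\alpha|\xi^x\rangle=2^{-N/2}(-1)^{\alpha\cdot\xi}$. In the sign convention of Ref. [8], the free energy density of a Hamiltonian $K$ is
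$$f[K]:=\frac1{\beta N}\ln \mathrm{Tr}\,e^{-\beta K}.$$

Let $H_1,H_2$ be classical Hamiltonians, and let $G$ be an invertible $N\times N$ matrix over $\mathbb F_2$. We introduce the transverse parities $\tau_j:=\prod_i(S_i^x)^{G_{ji}}$ and set
$$H(\Gamma)=A+\Gamma B,\qquad A=H_1(S^z),\qquad B=H_2(\tau),\tag{1}$$
with $\Gamma\ge0$. The eigenvalue of $B$ on $|\xi^x\rangle$ is $H_2(G\xi)$. Hence $f[A]$ and $f[\Gamma B]$ are classical free energies that do not depend on $G$. We study the error of the maximum formula,
$$\Delta:=f[A+\Gamma B]-\max\big(f[A],f[\Gamma B]\big).\tag{2}$$

We call a sequence of classical Hamiltonians *regular* if it has two properties. First, $|H|\le LN$ for a constant $L$. Second, for each $\varepsilon>0$, the fraction of configurations with $|H|\ge\varepsilon N$ is exponentially small in $N$. No locality is assumed.

**Theorem 1.** *Let $H_1,H_2$ be regular, and let $G$ be uniform among invertible matrices. Almost surely, $\Delta\to0$ as $N\to\infty$ for all $\beta>0$ and $\Gamma\ge0$.*

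Random Hamiltonians independent of $G$ are covered by conditioning. Centered Gaussian models whose energies have variance $O(N)$ are almost surely regular, by Markov's inequality and the Borel-Cantelli lemma. The law of the REM is invariant under $\xi\mapsto G\xi$, so Theorem 1 contains the formula of Ref. [6] and the solution of the SK model in Ref. [8].

As a new example, let $H_1$ be the SK model and $H_2$ the Gaussian 3-spin model. Then Eq. (1) has only $O(N^3)$ terms. At the SK critical point $\beta=1$ we have $\beta f[A]\to\ln2+1/4$, whereas the 3-spin model enters its 1RSB phase at a value of $\beta f[\Gamma B]$ above $\ln 2+1/2$ [12]. For an interval of $\beta>1$, the transition therefore joins the glass phase of the SK model to a 1RSB phase. As in Ref. [8], phases are named after the branch of the free energy.

***Extension to few-body interactions.***— Write $S_I=\prod_{i\in I}S_i$. We call $H=\sum_{I\neq\emptyset}c_IS_I$ a *standard model* in either of the following cases.

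(a) The sizes $|I|$, the coefficients $|c_I|$, and the number of terms containing any one site are bounded independently of $N$.

(b) For a fixed $k\ge2$, the sum runs over $|I|=k$, and $c_I=N^{(1-k)/2}J_I$ with independent standard Gaussian $J_I$. The case $k=2$ is the SK model.

Given an integer $p$, we draw a matrix $G^0$ with independent entries, each equal to one with probability $p/(2N)$. We set to zero every row and column of $G^0$ that has at least $p$ ones. We then reset the diagonal entries successively so that all leading principal minors equal one. This is possible because the $m$th minor is an affine function of $G_{mm}$ whose slope is the preceding minor. The resulting $G$ is invertible and has at most $p$ ones in each row and column.

**Theorem 2.** *Let $H_1,H_2$ be independent standard models, and fix $\beta,\Gamma_0>0$. Suppose that $f[A]\to f_1>\beta^{-1}\ln2$ and $f[\Gamma B]\to f_2(\Gamma)$ for all $\Gamma\ge0$. There are constants $c,C,p_0>0$ such that, for the above $G$ with any $p=p(N)$ in $[p_0,\ln N]$, the following hold with probability tending to one.*

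*(i) For $0\le\Gamma\le\Gamma_0$,*
$$0\le\Delta\le C/p+o(1).\tag{3}$$

*(ii) Suppose also that $f_2(\Gamma_0)>f_1$, and let $\Gamma_c$ solve $f_2(\Gamma_c)=f_1$. On $[0,\Gamma_0]$, $f[H(\Gamma)]$ lies within $o(1)$ of a convex function whose slope jumps by at least $c$ at a point within $C/p+o(1)$ of $\Gamma_c$.*

Thus the model is exactly solvable when $p$ diverges, however slowly. For large fixed $p$, it has a first-order transition although each term acts on a bounded number of spins.

***Limits of few-body solvability.***— We now take $A=H^z_{\rm SK}$ and allow a general traceless $p$-body transverse term,
$$B=\sum_{m=1}^pB^{(m)},\tag{4}$$
where $B^{(m)}$ is a real linear combination of products of $m$ distinct $S_i^x$. We still define $\Delta$ by Eq. (2).

**Theorem 3.** *Fix $p$ and $\beta,\Gamma,L>0$. Let $B$ have the form (4), be independent of the SK couplings, and satisfy $\mathbb E\|B\|\le LN$. Then*
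$$\liminf_{N\to\infty}\mathbb E\big(f[H^z_{\rm SK}+\Gamma B]-f[\Gamma B]\big)\ge c/p^2,\tag{5}$$
*where $c>0$ depends only on $\beta$ and $\Gamma L$. The bound improves to $c/p$ if*
$$\mathbb E\Big\|\sum_mt_mB^{(m)}\Big\|\le LN\quad\text{for all }t_1,\dots,t_p\in[0,1].\tag{6}$$

Suppose the transverse term dominates, meaning that $f[\Gamma B]\ge f[A]$ with probability tending to one. Then the left-hand side of Eq. (5) equals $\liminf\mathbb E\Delta$, because $f[A]-f[\Gamma B]\le\|A\|/N$ and $\|A\|/N$ has bounded second moment. The maximum formula therefore fails at every fixed $p$.

A standard $k$-body model written in parities of at most $p$ spins is $kp$-body. If $G$ is independent of the couplings, it satisfies Eq. (6). This follows from the triangle inequality in case (a), and from the usual bound on the maximum of $2^N$ Gaussian variables in case (b). Hence no such choice of $G$ improves the order in Eq. (3).

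The exponent in Eq. (5) is also sharp. Let $\hat x=\sum_i(1-S_i^x)/(2N)$, and define the polynomial $q$ of degree $p$ by the Fejér kernel,
$$q(\sin^2\varphi)=\frac{\sin^2\big((p+1)\varphi\big)}{(p+1)^2\sin^2\varphi}.$$

**Theorem 4.** *Let $A=H^z_{\rm SK}$, and let $B$ be the traceless part of $-Nq(\hat x)$. For all $\beta,\Gamma>0$ there is a constant $C$, independent of $p$, such that $\limsup_{N\to\infty}\mathbb E\Delta\le C/p^2$.*

This $B$ has $\|B\|\le N$, and it dominates for large $\Gamma$.

***Proof of Theorem 1: lower bound.***— Every diagonal element of $B$ in the $z$ basis equals the average of $H_2$, which is $o(N)$ by regularity. The Peierls inequality gives $f[H(\Gamma)]\ge f[A]-o(1)$. In the $x$ basis it gives $f[H(\Gamma)]\ge f[\Gamma B]-o(1)$. For standard models both averages vanish, which also proves $\Delta\ge0$ in Eq. (3).

***Proof of Theorem 1: upper bound.***— As in Refs. [6,8], we separate the low-energy states. For $\varepsilon>0$, define the spectral projections
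$$P=\mathbf 1[A\le-\varepsilon N],\qquad Q=\mathbf 1[B\le-\varepsilon N].\tag{7}$$
The cluster decomposition of those references is unavailable, because low-energy states may now form exponentially large clusters. We use instead an uncertainty relation, derived in the End Matter: almost surely,
$$\|PQ\|\to0.\tag{8}$$

Put $X=(-AP)^{1/2}$ and $Y=(-\Gamma BQ)^{1/2}$. Then
$$-H(\Gamma)\le X^2+Y^2+(1+\Gamma)\varepsilon N,\qquad \|XY\|\le\sqrt\Gamma LN\|PQ\|=o(N).$$
With the block row $W=(X\ \ Y)$, the operator $X^2+Y^2=WW^\dagger$ has the same nonzero eigenvalues as
$$W^\dagger W=\begin{pmatrix}X^2&XY\\YX&Y^2\end{pmatrix}\le\begin{pmatrix}X^2&0\\0&Y^2\end{pmatrix}+\|XY\|.$$
Consequently,
$$\mathrm{Tr}\,e^{-\beta H(\Gamma)}\le e^{\beta(1+\Gamma)\varepsilon N+o(N)}\big(\mathrm{Tr}\,e^{-\beta A}+\mathrm{Tr}\,e^{-\beta\Gamma B}+2^{N+1}\big).$$
Jensen's inequality gives $2^N\le e^{o(N)}\mathrm{Tr}\,e^{-\beta A}$, so $\limsup\Delta\le(1+\Gamma)\varepsilon$. The event (8) does not depend on $\beta$ or $\Gamma$. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

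***Proof of Theorem 2: separation of the phases.***— We use the following form of IMS localization [13]. The free energy of an operator on a subspace is defined by the trace over that subspace.

**Lemma 5.** *Let finitely many operators $K_r$, whose number does not depend on $N$, satisfy $\sum_rK_r^\dagger K_r=1$ and $\|[K_r,H]\|=o(N)$. Let $M_r$ be a Hermitian operator on a subspace containing the range of $K_r$, with $K_r^\dagger HK_r\ge K_r^\dagger M_rK_r-o(N)$. Then $f[H]\le\max_rf[M_r]+o(1)$.*

*Proof.* The map $V\psi=\bigoplus_rK_r\psi$ is an isometry, and
$$H\ge\sum_rK_r^\dagger HK_r-o(N)\ge V^\dagger\Big(\bigoplus_rM_r\Big)V-o(N).$$
By eigenvalue interlacing, compression to a subspace cannot increase a partition function. ∎

The *local energies* of $H=\sum_Ic_IS_I$ are $e_i=\sum_{I\ni i}c_IS_I/|I|$, so that $H=\sum_ie_i$. We may assume that both models have the following properties, with constants $k$ and $L$:

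- Every term has $1\le|I|\le k$.
- Every site belongs to at most $D=2\ln^2N$ terms.
- On every configuration, $\sum_ie_i^2\le L^2N$.

For large $N$ this is immediate in case (a). In case (b), the End Matter replaces the model by one with these properties, independent of $G$, at a cost $o(1)$ in all free energies. We condition on the models and write $a_i$ and $b_j$ for the local energies of $A$ and $B$. Note that $\|A\|,\|B\|\le LN$.

We work on $0\le\Gamma\le2\Gamma_0$ and fix $\varepsilon>0$ such that
$$\beta^{-1}\ln2+2(1+2\Gamma_0)\varepsilon<f_1.\tag{9}$$
Let $g_1(\Gamma)$ and $g_2(\Gamma)$ be the free energies of the compressions of $H(\Gamma)$ to the ranges of $P$ and $Q$ in Eq. (7).

Each term of $A$ anticommutes with at most $kpD$ terms of $B$, and conversely. Averaging $\sum_ie_i^2$ over configurations gives $\sum_Ic_I^2\le kL^2N$ for each model. Using $2|cc'|\le c^2+c'^2$, we obtain
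$$\|[A,B]\|\le2k^2pDL^2N=o(N^2).$$
By polynomial approximation, fixed continuous functions of $A/N$ and of $B/N$ commute up to $o(1)$.

Choose continuous real functions with $u^2+v^2=1$, such that $u=0$ on $[-\varepsilon,\infty)$ and $v=0$ on $(-\infty,-2\varepsilon]$. We apply Lemma 5 to
$$K_1=u(A/N),\qquad K_2=u(B/N)v(A/N),\qquad K_3=v(B/N)v(A/N).$$
For $M_1$ and $M_2$ we take the two compressions. Since the factors of $K_3$ commute up to $o(1)$, we can take $M_3=-2(1+\Gamma)\varepsilon N$ on the whole space. By Eq. (9) and $f[H(\Gamma)]\ge f[A]$, this third term can be dropped from the maximum. Interlacing also gives $g_r\le f[H(\Gamma)]$. Hence
$$f[H(\Gamma)]=\max\big(g_1(\Gamma),g_2(\Gamma)\big)+o(1).\tag{10}$$

***Proof of Theorem 2: error in each phase.***— The idea is that $\tau_j$ reverses about $p/2$ randomly chosen local energies of $A$. In a low-energy configuration these are very likely to be negative on balance, so the action of $\tau_j$ can be detected.

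We express this through an elementary inequality. If Hermitian operators $F$ and $b$ anticommute and $\chi=\mathbf 1[F\ge0]$, then $b=b\chi+\mathbf 1[F>0]\,b$. Therefore
$$|\langle\psi|b|\psi\rangle|\le2\|b\psi\|\,\|\chi\psi\|.\tag{11}$$

Let $U_i$ consist of $i$ and all sites sharing a term of $H_1$ with $i$. Define $U'_j$ in the same way for $H_2$. These sets have at most $kD$ elements. We call a pair $(j,i)$ with $G^0_{ji}=1$ *clean* if $G_{ji}=1$ and $G$ has no other one in $U'_j\times U_i$. For a clean pair, every term of $a_i$ anticommutes with every term of $b_j$.

A pair can be unclean only if it was erased, if $G^0$ has a second one in $U'_j\times U_i$, or if $U'_j\cap U_i\ne\emptyset$. The expected number of pairs of the last two kinds is $O(p^2D^2)$. The number of erased pairs is at most the sum of $w\mathbf 1[w\ge p]$ over the row and column weights $w$ of $G^0$. Each $w$ is binomial with mean $p/2$, so the first two moments of $w\mathbf 1[w\ge p]$ are exponentially small in $p$. We apply Chebyshev's inequality to rows and columns separately. For $p_0$ large, there are then at most $N/p^2$ unclean pairs with probability tending to one.

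Define the operators, diagonal in the $z$ basis,
$$F_j=\sum_iG^0_{ji}\,\mathrm{arsinh}(\varepsilon a_i/L^2),\qquad\chi_j=\mathbf 1[F_j\ge0].$$
If row $j$ has only clean pairs, then $F_j$ anticommutes with $b_j$ because arsinh is odd. By the Cauchy-Schwarz inequality, the sum of $b_j$ over the remaining rows has norm at most $LN/p$. Equation (11) thus gives, for any $\theta>0$,
$$\Gamma B\ge-\theta\sum_j\chi_j-\Big(\frac{\Gamma^2L^2}{\theta}+\frac{\Gamma L}p\Big)N.\tag{12}$$

Fix a configuration $\alpha$ with $H_1(\alpha)\le-\varepsilon N$. The variables $\chi_j(\alpha)$ depend on different rows of $G^0$ and are independent. Since $e^{\mathrm{arsinh}\,y}\le1+y+y^2/2$,
$$\mathrm{Prob}[\chi_j(\alpha)=1]\le\mathbb Ee^{F_j(\alpha)}\le\exp\Big[\frac p{2N}\sum_i\Big(\frac{\varepsilon a_i}{L^2}+\frac{\varepsilon^2a_i^2}{2L^4}\Big)\Big]\le e^{-2\kappa p},$$
where $\kappa=\varepsilon^2/(8L^2)$. With $\theta=\kappa p/\beta$, it follows that
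$$\mathbb E\sum_{\alpha:\,H_1(\alpha)\le-\varepsilon N}e^{-\beta H_1(\alpha)+\beta\theta\sum_j\chi_j(\alpha)}\le(1+e^{-\kappa p})^N\,\mathrm{Tr}\,e^{-\beta A}.$$
Markov's inequality and Eq. (12) show that, with probability tending to one,
$$g_1(\Gamma)\le f[A]+C/p+o(1).\tag{13}$$

We repeat the argument for columns, bounding $A$ by means of $F'_i=\sum_jG^0_{ji}\,\mathrm{arsinh}(\varepsilon b_j/L^2)$. Since $G$ is invertible, the trace over the range of $Q$ is a sum over a set of $\tau$ configurations that does not depend on $G$. We obtain
$$g_2(\Gamma)\le f[\Gamma B]+C/p+o(1).\tag{14}$$
These free energies are $L$-Lipschitz in $\Gamma$, so the estimates hold uniformly. Together with Eq. (10), they prove (i).

For (ii), note that $g_1$ and $g_2$ are convex. Equation (9) gives $g_1(0)=f_1+o(1)$, and $g_1'(0)=0$ because $B$ has zero diagonal in the $z$ basis. Convexity and Eq. (13) at $2\Gamma_0$ imply
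$$0\le g_1'\le\frac{C}{p\Gamma_0}+o(1)\quad\text{on }[0,\Gamma_0].$$
On the other hand, $g_2'\ge\varepsilon$ by the definition of $Q$.

For $p_0$ large, Eq. (14) gives $g_2(0)<g_1(0)$. Equations (10) and (13), with $f[H(\Gamma_0)]\ge f_2(\Gamma_0)-o(1)$, give $g_2(\Gamma_0)>g_1(\Gamma_0)$. The two functions therefore cross at some $\Gamma_N$, where the slope of their maximum jumps by at least $\varepsilon/2$. At this point, Eqs. (10), (13), (14) and $\Delta\ge0$ give $|f_2(\Gamma_N)-f_1|\le C/p+o(1)$. Finally, convexity of $f_2$ gives
$$|f_2(\Gamma)-f_1|\ge\frac{f_1-\beta^{-1}\ln2}{\Gamma_c}\,|\Gamma-\Gamma_c|,$$
which locates $\Gamma_N$ as claimed, after enlarging $C$. ∎

***Proof of Theorem 3.***— We construct a state that gains SK energy of order $\gamma N$ while flipping only about $\gamma^2N$ transverse spins. Let $\mu$ be the SK Gibbs measure at an auxiliary inverse temperature $\gamma\le1/2$, and let $\nu(\xi)\propto e^{-\beta\Gamma B(\xi)}$. Using the familiar square-root encoding of a Gibbs measure [14], set
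$$|\phi_\xi\rangle=\sum_\alpha(-1)^{\alpha\cdot\xi}\sqrt{\mu(\alpha)}\,|\alpha\rangle,\qquad\rho=\sum_\xi\nu(\xi)|\phi_\xi\rangle\langle\phi_\xi|.$$
For $\gamma<1$, the SK partition function satisfies $N^{-1}\mathbb E\ln Z\to\ln2+\gamma^2/4$ [15]. Convexity allows differentiation of this limit, so
$$N^{-1}\mathbb E\,\mathrm{Tr}[\rho A]\to-\gamma/2.\tag{15}$$

Measuring $|\phi_\xi\rangle$ in the $x$ basis gives $\xi+\eta$, where the law of $\eta$ does not depend on $\xi$. Let $J$ be the symmetric coupling matrix and $h_i=N^{-1/2}\sum_jJ_{ij}S_j$. Summing over spin $i$ first gives $\langle\phi_0|S_i^x|\phi_0\rangle=\langle1/\cosh(\gamma h_i)\rangle_\mu$. Hence
$$\mathrm{Prob}[\eta_i=1\mid J]\le\gamma^2\langle h_i^2\rangle_\mu/4.$$
We have $\sum_ih_i^2\le\|J\|^2$ and the standard estimate $\mathbb E\|J\|^2=(4+o(1))N$. The mean fraction of flipped spins thus satisfies
$$\delta:=\mathbb E|\eta|/N\le\gamma^2+o(1).\tag{16}$$

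Let $\mathrm{Ent}$ denote entropy and $s$ the binary entropy function. By the Holevo bound [16], $\mathrm{Ent}(\rho)$ is at least the mutual information between $\xi$ and $\xi+\eta$. This in turn is at least $\mathrm{Ent}(\nu)-\mathrm{Ent}(\eta)$. Subadditivity and concavity give
$$\mathbb E\,\mathrm{Ent}(\rho)\ge\mathbb E\,\mathrm{Ent}(\nu)-Ns(\delta).\tag{17}$$

After averaging over $J$, the law of $\eta$ is invariant under permutations of the sites. Let $\bar B(\xi)$ be the mean of $B(\xi+\eta)$ under this law. Since $B$ is independent of $J$, we have $\mathbb E_J\mathrm{Tr}[\rho B]=\sum_\xi\nu(\xi)\bar B(\xi)$. We claim that, for large $N$,
$$\mathbb E\|\bar B-B\|\le\Lambda\delta N,\tag{18}$$
with $\Lambda=4p^2L$ in general and $\Lambda=2pL$ under Eq. (6).

For the second case, permutation invariance gives $B-\bar B=\sum_m\lambda_mB^{(m)}$, where
$$0\le\lambda_m=2\,\mathrm{Prob}[\eta_1+\dots+\eta_m\text{ is odd}]\le2p\delta.$$
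Equation (6) then yields the claim.

For the general case we use symmetrization, as in Ref. [17]. The average of $B(\xi+\eta)$ over $|\eta|=w$ is a polynomial $R(w)$ of degree at most $p$. It is bounded by $\|B\|$ at $w=0,1,\dots,N$. Let $R_*$ be the maximum of $|R|$ on $[0,N]$. The Markov brothers' inequality gives $|R'|\le2p^2R_*/N$, and hence $R_*\le\|B\|+p^2R_*/N$. For $N\ge2p^2$ we find $R_*\le2\|B\|$, so
$$|R(w)-R(0)|\le4p^2\|B\|\,w/N.$$
Averaging over $w$ proves Eq. (18).

Inserting Eqs. (15)–(18) into the Gibbs variational principle, we arrive at
$$\liminf_{N\to\infty}\mathbb E\big(f[A+\Gamma B]-f[\Gamma B]\big)\ge\frac\gamma2-\Gamma\Lambda\gamma^2-\frac{s(\gamma^2)}\beta.$$
Choose $\gamma_0\le1/2$ so that $s(\gamma^2)\le\beta\gamma/8$ for all $\gamma\le\gamma_0$. With $\gamma=\min\{\gamma_0,1/(8\Gamma\Lambda)\}$, the right-hand side is at least $\gamma/4$. This proves both bounds. ∎

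***Proof of Theorem 4.***— Adding a positive constant to $B$ cannot increase $\Delta$, so we may take $B=-Nq(\hat x)$. Then $f[\Gamma B]\ge\Gamma$, since $q(0)=1$.

With $n=p+1$, we have the identity
$$\frac{n^2}{\sin^2n\varphi}=\sum_{r=0}^{n-1}\frac1{\sin^2(\varphi+r\pi/n)}.$$
At least two of these angles lie within $\pi/n$ of a multiple of $\pi$. Keeping $r=0$ and one such term with $r\ne0$ gives, on $[0,1]$,
$$0\le q(x)\le\frac1{1+Mx},\qquad M=n^2/\pi^2.\tag{19}$$

With probability tending to one, $\|J\|\le3\sqrt N$. The complementary event is negligible in $\mathbb E\Delta$, because $\Delta\le\|A\|/N$. The SK local energies $a_i=S_i^zh_i/2$ then satisfy $\sum_ia_i^2\le9N/4$. Applying Eq. (11) with $F=-S_i^x$ and $b=a_i$, we find for unit vectors $\psi$
$$|\langle\psi|A|\psi\rangle|\le3N\sqrt{\langle\psi|\hat x|\psi\rangle}.\tag{20}$$
Also, $\|[A,\hat x]\|=\frac2N\|\sum_iS_i^xa_i\|\le3$.

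We can therefore apply Lemma 5 with $K_r=u_r(\hat x)$, where the $u_r$ are continuous, $\sum_ru_r^2=1$, and each is supported in a short interval. We take $M_r$ to be the compression of $A+\Gamma B$ to the corresponding spectral subspace of $\hat x$. Below we omit errors that vanish when first $N\to\infty$ and then the intervals shrink.

Put $C_1=3+2/\beta$ and $x_0=\min\{1/4,\Gamma^2/(4C_1^2)\}$. For an interval at $x\ge x_0$, interlacing and Eq. (19) give
$$f[M_r]\le f[A]+\frac{\Gamma}{Mx_0}.$$
For an interval at $x\le x_0$, the subspace has entropy density $s(x)\le2\sqrt x$. Equations (19) and (20) give
$$f[M_r]\le\Gamma+C_1\sqrt x-\frac\Gamma2\min(Mx,1)\le f[\Gamma B]+\frac{C_1^2}{2\Gamma M}.$$
Both corrections are $O(p^{-2})$. ∎

***Discussion.***— The solvability found in Ref. [8] comes from the near orthogonality of two low-energy subspaces. Independent random energies are one way to produce it, and $O(N^2)$ random bits already suffice. Many-body interactions, however, cannot be avoided: under the assumptions of Theorem 3, the maximum formula fails at bounded $p$ wherever the transverse term dominates. The best accuracy there is of order $1/p$ for parities and $1/p^2$ for general $p$-body terms.

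Our results concern free energies. We have not determined the overlap distribution at finite $p$, and the constant in Theorem 2 is not uniform as $\beta\to\infty$. Theorem 2 also concerns a different family from the $p$-spin glass of Refs. [9,10], and does not establish the coefficients predicted for that model.

## End Matter

### Derivation of Eq. (8)

Uncertainty relations for uniformly random subsets are well known [18]. Here both sets are arbitrary and only a linear map is random. We expand moments over binary subspaces, in the spirit of the moment formulas for the Clifford group [19].

**Lemma 6.** *Let $\mathcal S,\mathcal T\subset\mathbb F_2^N$ have at most $\sigma2^N$ elements each, with $\sigma\le1$, and let $G$ be uniform among invertible matrices. Put $P=\sum_{\alpha\in\mathcal S}|\alpha\rangle\langle\alpha|$ and $Q=\sum_{\xi:\,G\xi\in\mathcal T}|\xi^x\rangle\langle\xi^x|$. For $1\le n\le N$,*
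$$\mathbb E\|PQ\|^{2n}\le C_n2^N\sigma^{n+1},$$
*where $C_n$ depends only on $n$.*

For regular Hamiltonians we can take $\sigma=e^{-cN}$ with some $c>0$. Any fixed $n\ge(\ln2)/c$ makes the bound summable in $N$, which proves Eq. (8).

*Proof.* We may assume that both sets are nonempty. We use one counting fact twice. A matrix whose rows lie in a given $d$-dimensional subspace of $\mathbb F_2^n$ is determined by a fixed choice of $d$ of its columns. Hence at most $|\mathcal S|^d$ such matrices have all their columns in $\mathcal S$, and likewise for $\mathcal T$.

Let $\hat s(u)=2^{-N}\sum_{\alpha\in\mathcal S}(-1)^{\alpha\cdot u}$. With $y_{n+1}=y_1$,
$$\|PQ\|^{2n}\le\mathrm{Tr}(PQ)^n=\sum_{y_1,\dots,y_n\in\mathcal T}\ \prod_{t=1}^n\hat s\big(G^{-1}(y_t+y_{t+1})\big).\tag{21}$$
For a subspace $V\subset\mathbb F_2^n$ of dimension $r$, let $\mathcal M_V$ be the set of $N\times n$ matrices $u=(u_1,\dots,u_n)$ with row space exactly $V$. Invertible matrices act transitively on $\mathcal M_V$, and
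$$|\mathcal M_V|=\prod_{i=0}^{r-1}(2^N-2^i)\ge2^{Nr}/4.$$
Define $\Sigma(V)=\sum_{u\in\mathcal M_V}\prod_t\hat s(u_t)$. If the matrix with columns $y_t+y_{t+1}$ has row space $V$, the corresponding term of Eq. (21) has mean $\Sigma(V)/|\mathcal M_V|$.

Summing over all $u$ with rows in $V$ and using orthogonality of characters, we obtain
$$\sum_{V'\subseteq V}\Sigma(V')=2^{-N(n-r)}\,\#\{(\alpha_1,\dots,\alpha_n)\in\mathcal S^n\text{ with rows in }V^\perp\}.$$
By the counting fact, this lies in $[0,\sigma^{n-r}]$. The number of subspaces depends only on $n$, so induction on $r$ gives $|\Sigma(V)|\le C'_n\sigma^{n-r}$.

The cyclic difference map on $\mathbb F_2^n$ has a one-dimensional kernel. For the terms associated with $V$, the rows of $(y_1,\dots,y_n)$ therefore lie in a fixed subspace of dimension at most $r+1$. There are at most $(\sigma2^N)^{r+1}$ such terms. Their total mean is at most
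$$(\sigma2^N)^{r+1}\cdot4\cdot2^{-Nr}C'_n\sigma^{n-r}=4C'_n2^N\sigma^{n+1}.$$
Summing over $V$ proves the lemma. ∎

### Demonstration that the Gaussian models can be diluted

We follow the standard comparison between dense and diluted spin glasses and the quantum universality argument [20]. In case (b), replace $c_I$ by $\tilde c_I=\zeta_IJ_I/\ln N$, where the $\zeta_I$ are independent Bernoulli variables with mean $N^{1-k}\ln^2N$.

The number of terms containing a given site is binomial with mean at most $\ln^2N$. By the Chernoff and union bounds, all these numbers are at most $D=2\ln^2N$ with probability tending to one. Condition on such $\zeta$ and fix a configuration. The local energies form a centered Gaussian vector whose covariance matrix has nonnegative entries and row sums at most $2/k\le1$. Its eigenvalues are thus at most one, and
$$\mathbb E\exp\Big(\sum_ie_i^2/4\Big)\le2^{N/2}.$$
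The probability that $\sum_ie_i^2>9N$ on some configuration is at most $2^{3N/2}e^{-9N/4}\to0$. This gives the three required properties with $L=3$.

It remains to compare free energies for fixed $G$. Each coefficient multiplies a Pauli string, which has norm one. By the Duhamel formula and Hölder's inequality, the $m$th derivative of $Z=\mathrm{Tr}\,e^{-\beta H(\Gamma)}$ in that coefficient has modulus at most $[\beta\max(1,\Gamma)]^mZ$. The first three derivatives of $\ln Z$ are therefore bounded, uniformly in $G$ and in all coefficients.

The variables $c_I$ and $\tilde c_I$ have equal means and variances. Replacing them one at a time and using Taylor's theorem changes $\mathbb E\ln Z$ by at most
$$C\sum_I\mathbb E\big(|c_I|^3+|\tilde c_I|^3\big)=O(\sqrt N+N/\ln N).$$
The Efron-Stein inequality gives $\mathrm{Var}(\ln Z)=O(N)$ for both models. Their free energy densities thus differ by $o(1)$ in probability, uniformly in $G$. The same argument applies to $f[A]$ and $f[\Gamma B]$. Finally, $\|B\|=O(N)$ with probability tending to one in both models, so the comparison is uniform on bounded intervals of $\Gamma$.
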